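\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools}
\usepackage[T1]{fontenc}

\def \R {\mathbb{R}}
\def \Spd {\mathrm{SPD}}
\def \calI {\mathcal{I}}
\def \calK {\mathcal{K}}
\def \calO {\mathcal{O}}
\def \calX {\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact depth of congruence-based architectures with semi-orthogonal weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines when depth matters in networks on positive-definite matrices that alternate semi-orthogonal congruences with eigenvalue activations, as SPDNet does. Oswald and Massart proved that such networks collapse for ReLU-like activations. We compute the smallest depth of an equivalent semi-orthogonal network for arbitrary continuous activations, which may vary across layers. Once square layers have been merged, two layers can be combined exactly when the activations between them are M\"obius maps whose composition is affine. This produces new collapses, for instance for matrix inversion, and shows that no dimension-reducing layer can be saved for the leaky ReLU, softplus or sigmoid. The lower bound also excludes arbitrarily accurate approximation, and no final classifier can compensate for the missing layers.
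\end{abstract}

\begin{IEEEkeywords}
Deep learning, Positive-definite matrices, Depth separation, Schur complement, Functional equations.
\end{IEEEkeywords}

\section{Introduction}
Covariance matrices are standard descriptors of multivariate signals, notably in brain-computer interfaces \cite{barachant}. Classifying them calls for models that accept symmetric positive-definite (SPD) matrices as inputs. A widely used one is SPDNet \cite{spdnet}, whose feature extractor alternates two operations. The BiMap layer is the congruence
\begin{equation}\label{eq:bimap}
X\mapsto WXW^\top,\qquad WW^\top=I,
\end{equation}
and the ReEig layer applies $x\mapsto\max(x,\epsilon)$ to the eigenvalues. A matrix logarithm (LogEig) and a Euclidean classifier complete the model.

Stacking these layers often brings little benefit in practice \cite{dreamnet,wilson}. Oswald and Massart \cite{om} gave a theoretical explanation. They showed that square layers can be merged whatever the activation \cite[Prop.~1]{om}. They also showed that rectangular layers can be merged once the spectrum lies in an interval on which the activation is the identity \cite[Prop.~2, Cor.~2]{om}. A BiMap--ReEig stack of any depth thus reduces to two congruences around one activation. Maia et al.\ \cite{maia} combined this result with a capacity bound for a single BiMap filter, and proposed input-dependent filters as a remedy. Ren and Lim \cite{renlim} studied universal approximation with manifold-constrained weights, but for vector inputs and entrywise activations.

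The conditions in \cite{om} are only sufficient for a collapse, and the design of more expressive activations is left there as future work. To our knowledge, neither a necessary condition nor a lower bound growing with the number of layers was known for this architecture. \\

\noindent\textbf{Contributions:}
We associate with each network an integer $r$ that can be read off its scalar activations, and prove that it is the minimal depth once square layers are merged. In Section~\ref{sec:upper}, we construct an equivalent network with $r$ layers (Theorem~\ref{thm:upper}). This contains the collapses of \cite{om} and adds new ones. In Section~\ref{sec:lower}, we prove for continuous activations that fewer layers never suffice, even approximately and even with different activations (Theorem~\ref{thm:main}). We deduce the list of all activations for which depth collapses (Corollary~\ref{cor:shared}). In Section~\ref{sec:classifier}, we turn the lower bound into a classification gap, and give networks whose approximation gap does not decay with depth.

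\noindent\textbf{Notations:}
We write $\Spd(n)$ and $\calO(n)$ for the SPD and orthogonal matrices of size $n$. For a subspace $V$, $P_V$ is the orthogonal projector onto $V$, and $[A]_V=P_VA|_V$ is the compression of $A$ to $V$. For a scalar function $\sigma$ and a symmetric $A$, the matrix $\sigma(A)$ is obtained by applying $\sigma$ to the eigenvalues. An interval is \emph{proper} if it has more than one point. A function is \emph{M\"obius} on a proper interval if it equals there some $(\alpha x+\beta)/(\alpha'x+\beta')$, with $\alpha\beta'\neq\alpha'\beta$ and no pole in the interval. M\"obius maps form a group, of which the nonconstant affine maps are a subgroup. Two M\"obius maps that agree at three points are equal.

\section{Problem formulation}\label{sec:prob}

We consider networks $\phi=f\circ F$, where $f$ is a classifier and the \emph{extractor} $F:X^0\mapsto X^L$ is given by
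\begin{equation}\label{eq:net}
X^\ell=\sigma_\ell\big(W_\ell X^{\ell-1}W_\ell^\top\big),\qquad \ell=1,\dots,L.
\end{equation}
Here $W_\ell\in\R^{d^\ell\times d^{\ell-1}}$ has orthonormal rows, $d=d^0\geq\dots\geq d^L\geq1$, and $\sigma_\ell:(0,\infty)\to(0,\infty)$. We call $L$ the depth and $d^L$ the output size. Depth counts congruences, so the collapsed network of \cite[Cor.~2]{om} has depth two.

The inputs range over the set $\calX$ of matrices of $\Spd(d)$ with spectrum in a proper interval $\calI_0\subseteq(0,\infty)$. The choice $\calI_0=(0,\infty)$ gives $\calX=\Spd(d)$. Two extractors are \emph{equivalent} if they agree on $\calX$. As in \cite{om}, we control the spectra of the hidden layers with the following classical result.

\begin{theorem}[Poincar\'e separation, see \cite{bellman}]\label{thm:poincare}
If $A$ is symmetric, the eigenvalues of $[A]_V$ lie between the smallest and the largest eigenvalue of $A$.
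\end{theorem}

Let $\calI_\ell$ be the smallest interval containing $\sigma_\ell(\calI_{\ell-1})$. It contains the spectrum of $X^\ell$. If some $\calI_\ell$ is a point, then $F$ is constant on $\calX$, so we assume that all these intervals are proper.

\begin{definition}\label{def:linked}
Two layers $i<j$ are \emph{linked} if
\begin{enumerate}
\item $\sigma_\ell$ is M\"obius on $\calI_{\ell-1}$ for $\ell=i,\dots,j-1$, and
\item $\sigma_{j-1}\circ\dots\circ\sigma_i$ is affine on $\calI_{i-1}$.
\end{enumerate}
Each layer is also linked to itself. We denote by $r$ the number of classes of linked layers.
\end{definition}

Being linked is an equivalence relation. Indeed, if two of the three pairs formed from $i<j<k$ are linked, then $\sigma_i,\dots,\sigma_{k-1}$ are M\"obius, and the third pair is linked by the subgroup property.

\paragraph{Discarded subspaces}
Let $V_0=\R^d$, and let $V_\ell$ be the row space of $W_\ell\cdots W_1$. This product maps $V_\ell$ isometrically onto $\R^{d^\ell}$. Identifying these two spaces turns \eqref{eq:net} into
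\begin{equation}\label{eq:flag}
X^\ell=\sigma_\ell\big([X^{\ell-1}]_{V_\ell}\big).
\end{equation}
We say that layer $\ell$ \emph{discards} $E_\ell=V_{\ell-1}\cap V_\ell^\perp$, and we call $V_L$ the output space. Then
\begin{equation}\label{eq:decomp}
\R^d=E_1\oplus\dots\oplus E_L\oplus V_L.
\end{equation}
Conversely, every orthogonal decomposition \eqref{eq:decomp}, together with an isometry $V_L\to\R^{d^L}$, comes from semi-orthogonal weights: it suffices to choose orthonormal bases of the intermediate spaces $V_\ell$.

\paragraph{Symmetries}
Every matrix function $g$ satisfies
\begin{equation}\label{eq:equiv}
g(QAQ^\top)=Qg(A)Q^\top\quad\text{for all orthogonal }Q.
\end{equation}
Hence a square layer $\ell\geq2$ can be merged with the preceding one, giving the weight $W_\ell W_{\ell-1}$ and the activation $\sigma_\ell\circ\sigma_{\ell-1}$. This is the argument of \cite[Prop.~1]{om}.

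Moreover, if $Q\in\calO(d)$ preserves each summand of \eqref{eq:decomp}, then induction on \eqref{eq:flag} gives
\begin{equation}\label{eq:sym}
F(QXQ^\top)=Q_LF(X)Q_L^\top,\qquad Q_L=Q|_{V_L}.
\end{equation}
The matrices $Q$ of this type with $Q_L=I$ form the \emph{block group} of the extractor. They leave its output unchanged.

The proof of \eqref{eq:sym} only uses \eqref{eq:equiv}. It therefore applies to \emph{equivariant extractors}, obtained by replacing each $\sigma_\ell$ in \eqref{eq:net} with an arbitrary, possibly discontinuous, self-map of $\Spd(d^\ell)$ satisfying \eqref{eq:equiv}. Trace normalization is an example. Our lower bounds hold against this larger class.

\section{Model expressivity for M\"obius activation functions}\label{sec:upper}

In this section, we show that a layer can take over the dimension reduction performed by any later layer linked to it. No continuity is assumed, and some of the $E_\ell$ may be zero. The mechanism is that successive Schur complements can be taken in any order, a form of the quotient formula of Crabtree and Haynsworth \cite{crabtree}.

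\begin{proposition}\label{prop:transfer}
Let $i<j$ be linked. Replacing $(E_i,E_j)$ with $(E_i\oplus E_j,\{0\})$ in \eqref{eq:decomp}, while keeping the activations and the output isometry, gives an equivalent extractor.
\end{proposition}

\begin{proof}
Let $\chi$ be M\"obius on $\calI=\calI_{i-1}$, and let $A$ be symmetric on an orthogonal sum $V\oplus E$, with spectrum in $\calI$. By Theorem~\ref{thm:poincare}, $B=\chi^{-1}([\chi(A)]_V)$ is well defined and has its spectrum in $\calI$.

If $\chi$ is affine, then $B=[A]_V$, and we set $(p,q)=(0,1)$. Otherwise $\chi(x)=\alpha+\beta/(x-z)$ with $z\notin\calI$, and we set $(p,q)=(1,z)$. In that case $A-zI$ is definite, and block inversion gives
\[
B=A_{VV}-A_{VE}(A_{EE}-zI)^{-1}A_{EV}.
\]
In both cases, for $x,y\in V$,
\begin{equation}\label{eq:graph}
Bx=y\iff \exists\, e\in E:\ A(x+pe)=y+qe.
\end{equation}
Indeed, the $E$-component of the right-hand equation determines $e$, and its $V$-component then reads $Bx=y$.

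Let $\chi_i$ be the identity, and let $\chi_\ell=\sigma_{\ell-1}\circ\dots\circ\sigma_i$ for $i<\ell\leq j$. These maps are M\"obius on $\calI$. Let $(p_\ell,q_\ell)$ be the associated pairs. Define $Y^{i-1}=X^{i-1}$ and
\[
Y^\ell=\chi_\ell^{-1}\big([\chi_\ell(Y^{\ell-1})]_{V_\ell}\big),\qquad \ell=i,\dots,j.
\]
By induction on \eqref{eq:flag}, $X^\ell=\sigma_\ell(\chi_\ell(Y^\ell))$. Applying \eqref{eq:graph} repeatedly, vectors $x,y\in V_j$ satisfy $Y^jx=y$ if and only if
\[
X^{i-1}\Big(x+\sum_{\ell=i}^jp_\ell e_\ell\Big)=y+\sum_{\ell=i}^jq_\ell e_\ell
\]
for some $e_\ell\in E_\ell$. Since $\chi_i$ and $\chi_j$ are affine, $(p_i,q_i)=(p_j,q_j)=(0,1)$. The condition thus involves $E_i$ and $E_j$ only through $E_i\oplus E_j$. The replacement changes neither $X^{i-1}$ nor $V_j,\dots,V_L$, so it changes neither $Y^j$ nor $X^j,\dots,X^L$.
\end{proof}

\begin{theorem}\label{thm:upper}
The extractor $F$ is equivalent to an extractor of the form \eqref{eq:net} and of depth $r$, whose activations are compositions of consecutive $\sigma_\ell$.
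\end{theorem}

\begin{proof}
Whether two layers are linked does not depend on the weights. We may thus apply Proposition~\ref{prop:transfer} repeatedly to move every discarded subspace to the first layer of its class. The other $L-r$ layers become square, and we merge each of them with its predecessor.
\end{proof}

If all activations are the identity on $\calI_0$, then $r=1$, which is \cite[Prop.~2]{om}. If they are the identity on $\calI_1$, then layers $2,\dots,L$ are linked, and the construction gives \cite[Cor.~2]{om}.

\begin{remark}\label{rem:inverse}
A collapse can occur although the activation is not affine on any proper interval. For $\sigma_\ell(x)=1/x$, layers of equal parity are linked. For any $L\geq2$ and any weights, there are thus semi-orthogonal $W,W'$ such that, on all of $\Spd(d)$,
\[
F(X)=\big(W'(WXW^\top)^{-1}W'^\top\big)^{(-1)^{L-1}}.
\]
\end{remark}

\section{Model expressivity for continuous activation functions}\label{sec:lower}

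We now prove that no other collapse is possible. From here on, the activations of $F$ are continuous, so that $F$ is continuous and $\calI_\ell=\sigma_\ell(\calI_{\ell-1})$. We also assume that
\begin{equation}\label{eq:strict}
d^0\geq d^1>d^2>\dots>d^L,
\end{equation}
which can always be arranged by merging square layers before computing $r$. The idea is that a shallow extractor has a large block group, whereas $F$ has few symmetries.

We detect the symmetries of $F$ with the matrices
\[
S(a,b,v)=aI+(b-a)vv^\top,\qquad \|v\|=1.
\]
Compressions and matrix functions preserve this form. Let $X^0=S(a_0,b_0,v)$ and $v_\ell=P_{V_\ell}v$. If $v_L\neq0$, then $X^\ell=S(a_\ell,b_\ell,v_\ell/\|v_\ell\|)$, where
\begin{equation}\label{eq:spike}
\begin{split}
a_\ell&=\sigma_\ell(a_{\ell-1}),\qquad c_\ell=\|v_\ell\|^2/\|v_{\ell-1}\|^2,\\
b_\ell&=\sigma_\ell\big((1-c_\ell)a_{\ell-1}+c_\ell b_{\ell-1}\big).
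\end{split}
\end{equation}
Note that $c_\ell=1$ when $v\perp E_\ell$. If $v_L=0$, then $X^L=a_LI$.

The next result is a converse to Proposition~\ref{prop:transfer}. Its proof leads to a local equation of Go\l\k{a}b--Schinzel type \cite{golab}, which we solve directly.

\begin{proposition}\label{prop:rigid}
Assume that all $E_\ell$ are nonzero. Let $i<j$, and let $e_i\in E_i$ and $e_j\in E_j$ be unit vectors. If $F(QXQ^\top)=F(X)$ for all $X\in\calX$ and all rotations $Q$ of the plane $\mathrm{span}(e_i,e_j)$, then $i$ and $j$ are linked.
\end{proposition}

\begin{proof}
Write $\calI=\calI_{i-1}$ and
\[
\theta=\sigma_{j-1}\circ\dots\circ\sigma_i,\qquad \psi=\sigma_L\circ\dots\circ\sigma_j.
\]
The set $\psi(\theta(\calI))=\calI_L$ is uncountable. We can therefore choose $x_0$ in the interior of $\calI$ such that $y_0=\psi(\theta(x_0))$ is not the value of $\psi$ at any rational number. Then
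\begin{equation}\label{eq:cancel}
\psi^{-1}(\{y_0\})\text{ contains no proper interval.}
\end{equation}
Fix a unit vector $e_*\in V_L$. We use \eqref{eq:spike} with $v\in E_i\oplus\dots\oplus E_j\oplus\R e_*$. For such $v$, $c_\ell=1$ when $\ell<i$ or $\ell>j$. In particular, $(a,b)=(a_{i-1},b_{i-1})$ does not depend on $v$, and it can be any point of $\calI^2$ for a suitable choice of $(a_0,b_0)\in\calI_0^2$.

\emph{Step 1: $\theta$ is affine on $\calI$.}
Let $a<x_0<b$ in $\calI$ and $w=(x_0-a)/(b-a)$. By assumption, the vectors $\sqrt{1-w}\,e_i+\sqrt w\,e_*$ and $\sqrt{1-w}\,e_j+\sqrt w\,e_*$ give the same $b_L$, that is,
\[
y_0=\psi\big((1-w)\theta(a)+w\theta(b)\big).
\]
The argument of $\psi$ is continuous on the connected set of pairs $a<x_0<b$, so it is constant by \eqref{eq:cancel}. Letting $a\to x_0$ shows that the constant is $\theta(x_0)$. The points of the graph of $\theta$ above $a$, $x_0$ and $b$ are thus always collinear. Varying $a$ with $b$ fixed, and then $b$ with $a$ fixed, shows that $\theta$ is affine on $\calI$. It is injective there because $\theta(\calI)=\calI_{j-1}$ is proper.

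\emph{Step 2: an equation for the intermediate layers.}
Let $i<k<j$ and $\chi=\sigma_{k-1}\circ\dots\circ\sigma_i$. Since $\theta$ factors through $\chi$, the continuous map $\chi$ is injective on $\calI$, hence strictly monotone. Fix $a<x_0<b$ in $\calI$, and set
\[
t=b-a,\quad \xi=x_0-a,\quad h(y)=\chi(a+y)-\chi(a).
\]
Let $\zeta\in(\xi,t)$. Since $0<h(\xi)/h(\zeta)<1$, the conditions
\begin{equation}\label{eq:weights}
\gamma+w=\frac{\zeta}{t},\qquad \frac{w}{\gamma+w}=\frac{h(\xi)}{h(\zeta)}
\end{equation}
define $\gamma,w>0$ with $\gamma+w<1$. Take a unit vector $e_k\in E_k$, and consider, for $s\in[w,1-\gamma]$,
\[
v(s)=\sqrt{1-\gamma-s}\,e_i+\sqrt\gamma\,e_k+\sqrt{s-w}\,e_j+\sqrt w\,e_*.
\]
These vectors differ by rotations of $\mathrm{span}(e_i,e_j)$, so they all give the same $b_L$. Their ratios are $c_i=\gamma+s$, $c_k=s/(\gamma+s)$ and $c_j=w/s$, and all other ratios equal one.

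In \eqref{eq:spike}, the argument of $\sigma_k$ that defines $b_k$ is then $\chi(a+y(s))$, where the continuous function $y$ is determined by
\begin{equation}\label{eq:ys}
h(y(s))=\frac{s}{\gamma+s}\,h\big((\gamma+s)t\big).
\end{equation}
Hence $b_{j-1}=\theta(a+y(s))$ and, since $\theta$ is affine,
\[
b_L=\psi\big(\theta(a+w\,y(s)/s)\big).
\]
By \eqref{eq:weights}, $y(w)=\xi$, so $b_L=y_0$ for all $s$. By \eqref{eq:cancel} and the injectivity of $\theta$, the function $w\,y(s)/s$ is constant. Thus $y(s)=s\xi/w$.

Set $m(y)=y/h(y)$ for $y\in(0,t]$, $\lambda=wt/\xi$ and $\tau=(s-w)\xi/w$. Then $s\xi/w=\xi+\tau$ and $(\gamma+s)t=\zeta+\lambda\tau$, so \eqref{eq:ys} becomes
\begin{equation}\label{eq:gs}
m(\zeta+\lambda\tau)=\lambda\,m(\xi+\tau)
\end{equation}
for all sufficiently small $\tau\geq0$.

\emph{Step 3: $\chi$ is M\"obius on $\calI$.}
Subtracting from \eqref{eq:gs} its value at $\tau=0$ gives, for small $\tau>0$,
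\[
\frac{m(\zeta+\lambda\tau)-m(\zeta)}{\lambda\tau}=\frac{m(\xi+\tau)-m(\xi)}{\tau}.
\]
So $m$ has a right derivative at $\zeta$ if and only if it has one at $\xi$, and the two are then equal. The monotone function $h$ is differentiable almost everywhere by Lebesgue's theorem, so $m$ is differentiable at some $\zeta\in(\xi,t)$. It follows that $m$ has the same finite right derivative at every point of $(\xi,t)$. Being continuous, $m$ is affine on $[\xi,t]$, say $m(y)=\kappa y+\rho$. Here $\rho\neq0$, since $h$ is not constant on $[\xi,t]$. The M\"obius map
\[
\mu_{a,b}(x)=\chi(a)+\frac{x-a}{\kappa(x-a)+\rho}
\]
therefore agrees with $\chi$ on $[x_0,b]$, and also at $a$. Any two of the maps $\mu_{a,b}$ agree on a proper interval starting at $x_0$, so they are equal. Since $a<x_0<b$ were arbitrary, $\chi$ is M\"obius on $\calI$.

All the compositions $\sigma_{k-1}\circ\dots\circ\sigma_i$, for $i<k\leq j$, are thus M\"obius bijections $\calI\to\calI_{k-1}$. Composing each one with the inverse of the previous one shows that $\sigma_\ell$ is M\"obius on $\calI_{\ell-1}$ for $i\leq\ell<j$. Together with Step~1, this proves that $i$ and $j$ are linked.
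\end{proof}

Another extractor may discard subspaces that are not aligned with those of $F$. The following result covers this case.

\begin{proposition}\label{prop:count}
Assume that all $E_\ell$ are nonzero, and let
\[
G=\{Q\in\calO(d):F(QXQ^\top)=F(X)\ \ \forall X\in\calX\}.
\]
If $G$ contains the block group of an extractor of depth $\tilde L$ and output size $\tilde d$, then $\tilde L+\tilde d\geq r+d^L$.
\end{proposition}

\begin{proof}
The set $G$ is a closed subgroup of $\calO(d)$. By the Lie product formula, the skew-symmetric matrices $\Omega$ such that $\exp(t\Omega)\in G$ for all $t\in\R$ form a vector space $\mathfrak g$. Let $C_1,\dots,C_r$ be the sums of the $E_\ell$ over the classes of linked layers. We claim that every $\Omega\in\mathfrak g$ preserves each $C_n$ and vanishes on $V_L$.

Take an orthonormal basis $u_1,\dots,u_d$ adapted to \eqref{eq:decomp}, and let $R_p=I-2u_pu_p^\top$. By \eqref{eq:sym}, $R_pGR_p=G$. Hence $\mathfrak g$ is stable under the map $T_p(\Omega)=(\Omega-R_p\Omega R_p)/2$. For $p\neq q$,
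\[
T_pT_q(\Omega)=\Omega_{pq}\big(u_pu_q^\top-u_qu_p^\top\big).
\]
So if $\Omega\in\mathfrak g$ has $\Omega_{pq}\neq0$, then $G$ contains all rotations of $\mathrm{span}(u_p,u_q)$.

In that case, $u_p\notin V_L$. To see this, let $\Sigma=\sigma_L\circ\dots\circ\sigma_1$ and choose $a,b\in\calI_0$ with $\Sigma(a)\neq\Sigma(b)$. If $u_p\in V_L$, then $u_p^\top F(X)u_p$ equals $\Sigma(b)$ at $X=S(a,b,u_p)$ and $\Sigma(a)$ at $X=S(a,b,u_q)$. This is impossible, since these inputs differ by a quarter turn. Likewise $u_q\notin V_L$. By Proposition~\ref{prop:rigid}, $u_p$ and $u_q$ lie in the same $C_n$, which proves the claim.

Let $U_1,\dots,U_{\tilde L}$ be the subspaces discarded by the other extractor. For orthonormal $x,y\in U_j$, the matrix $xy^\top-yx^\top$ belongs to $\mathfrak g$ and has rank two. A nonzero skew-symmetric matrix has rank at least two, so this matrix is nonzero on only one $C_n$. That space contains its range, hence $x$ and $y$. Fixing $x$ and varying $y$ shows that every $U_j$ of dimension at least two lies in a single $C_n$.

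Suppose that $k$ of the $U_j$ have dimension at least two. The orthogonal complement of their sum has dimension at most $\tilde L-k+\tilde d$. It contains $V_L$ and at least $r-k$ of the nonzero spaces $C_n$. Hence $\tilde L-k+\tilde d\geq d^L+r-k$.
\end{proof}

We can now prove our main result. Let $\delta$ be any distance inducing the usual topology on $\Spd(d^L)$, such as the Euclidean, log-Euclidean or affine-invariant distance.

\begin{theorem}[Exact depth]\label{thm:main}
Let $F$ have continuous activations and satisfy \eqref{eq:strict}. The smallest depth of an extractor equivalent to $F$ is exactly $r$.

Moreover, there are a compact set $\calK\subseteq\calX$ and a constant $\eta>0$ with the following property. For every equivariant extractor $\tilde F$ whose depth and output size satisfy $\tilde L+\tilde d<r+d^L$, there exist $X,X'\in\calK$ such that
\begin{equation}\label{eq:gap}
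\tilde F(X)=\tilde F(X'),\qquad \delta\big(F(X),F(X')\big)\geq\eta.
\end{equation}
\end{theorem}

\begin{proof}
The first statement follows from Theorem~\ref{thm:upper} and from the second statement with $\tilde d=d^L$. To prove the second, we make two reductions.

First, we may assume that $\calI_0$ is compact. Exhaust $\calI_0$ by an increasing sequence of compact intervals. Their successive images exhaust the $\calI_\ell$, and are eventually proper. Layers that are linked for $\calI_0$ remain linked for these smaller intervals. Conversely, suppose that two layers are linked for infinitely many terms of the sequence. The M\"obius maps involved agree on proper intervals, so they do not depend on the term, and the layers are linked for $\calI_0$. Hence some compact subinterval gives the same $r$. We replace $\calI_0$ with it and set $\calK=\calX$.

Second, we may assume that $E_1\neq\{0\}$. Append a zero column to the first weight matrix of both $F$ and $\tilde F$. This precomposes them with the extraction of the leading $d\times d$ block of a matrix of size $d+1$. It does not change $r$, the depths or the output sizes. If a pair satisfies \eqref{eq:gap} for the enlarged extractors, its leading blocks satisfy \eqref{eq:gap} for the original ones, and they lie in $\calK$ by Theorem~\ref{thm:poincare}. We keep the notation $d$ and $\calK$ for the enlarged problem.

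Now $\calK$ is a compact convex set of symmetric matrices with nonempty interior. Let $\nu$ be the uniform probability measure on $\calK$, and set
\[
D(Q)=\int\delta\big(F(QXQ^\top),F(X)\big)\,d\nu(X).
\]
The function $D$ is continuous on $\calO(d)$ and vanishes exactly on $G$.

Fix the list of widths of $\tilde F$. There are finitely many such lists, since $\tilde L<r+d^L$. The possible block groups for this list are the conjugates $RHR^\top$, with $R\in\calO(d)$, of one compact group $H$. The function
\[
R\mapsto\max_{Q\in H}D(RQR^\top)
\]
is continuous, and it is positive by Proposition~\ref{prop:count}. It thus has a positive minimum on $\calO(d)$. Let $\eta$ be the least of these finitely many minima. Then
\begin{equation}\label{eq:average}
D(Q)\geq\eta\ \text{ for some $Q$ in the block group of }\tilde F.
\end{equation}
For this $Q$, the integrand is at least $\eta$ at some $X\in\calK$. The matrices $X$ and $X'=QXQ^\top$ satisfy \eqref{eq:gap}.
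\end{proof}

The minimal depth therefore does not depend on the values of the weights. It takes a simple form when all layers share one activation, which is the setting of \cite{om}. We write $\sigma^{(n)}$ for the $n$-th iterate of $\sigma$.

\begin{corollary}\label{cor:shared}
Let $\calI_0=(0,\infty)$ and $\sigma_\ell=\sigma$ for all $\ell$, where $\sigma$ is continuous and has no constant iterate. If it exists, let $k\geq0$ be the least integer such that $\sigma$ equals a M\"obius map $\mu$ on $\sigma^{(k)}(\calI_0)$. Under \eqref{eq:strict}, the minimal depth is
\[
r=\begin{cases}
\min(L,k+1)&\text{if $\mu$ is affine,}\\
\min(L,k+2)&\text{if $\mu$ is a non-affine involution,}\\
L&\text{in all other cases.}
\end{cases}
\]
In particular, every extractor with activation $\sigma$ collapses to depth at most two if and only if $\sigma$ is affine on its image or $\sigma(x)=c/x$ for some $c>0$.
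\end{corollary}

\begin{proof}
The intervals $\calI_\ell=\sigma^{(\ell)}(\calI_0)$ are proper and nested. Hence $i<j$ are linked if and only if $k$ exists, $i\geq k+1$, and $\mu^{(j-i)}$ is affine. This gives the first two cases, and $r=L$ when $k$ does not exist.

For the remaining case, suppose that $\mu$ is not affine while $\mu^{(n)}$ is, for some $n\geq2$. We show that $\mu$ is an involution. On the Riemann sphere, $\mu^{(n)}$ fixes $\infty$, $\mu(\infty)$, and a fixed point of $\mu$. These three points are distinct, so $\mu^{(n)}$ is the identity. Then $\mu^{(2)}$ is an increasing self-map of $\calI_k$ of finite order, hence the identity.

Finally, $r\leq2$ holds for all $L$ in exactly two cases. In the first, $k\leq1$ and $\mu$ is affine, which means that $\sigma$ is affine on its image. In the second, $\sigma$ is a non-affine M\"obius involution of $(0,\infty)$. Such a map is decreasing and exchanges $0$ and $\infty$, so it equals $c/x$. In both cases, Theorem~\ref{thm:upper} gives the collapse even without \eqref{eq:strict}.
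\end{proof}

Table~\ref{tab:depth} gives examples. For the two piecewise linear functions in its lower part, the breakpoint is interior to every $\calI_\ell$. The softplus, sigmoid, square root and square are injective, analytic and not M\"obius, so they are not M\"obius on any proper interval. The last entry is M\"obius, but neither affine nor an involution.

\begin{table}[t]
\centering
\begin{tabular}{l|c}
\hline
\textbf{Activation} & \textbf{Minimal depth}\\
\hline
ReEig $\max(x,\epsilon)$, hard tanh $\min(x,1)$ & $\min(L,2)$\\
Inversion $1/x$ & $\min(L,2)$\\
\hline
Leaky ReEig $\max(x,\epsilon+\alpha(x-\epsilon))$ & $L$\\
Damped ReEig $\max(\alpha x,\epsilon)$ & $L$\\
Softplus, sigmoid, $\sqrt x$, $x^2$ & $L$\\
$x/(1+x)$ & $L$\\
\hline
\end{tabular}
\vspace{3pt}
\caption{Minimal depth on $\Spd(d)$ under \eqref{eq:strict}, for $0<\alpha<1$. The upper bound in the first row is due to \cite{om}.}
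\label{tab:depth}
\end{table}

\begin{remark}
Let $\calI_0=(0,\infty)$ and $\sigma_\ell(x)=\max(x,\epsilon_\ell)$ with $\epsilon_\ell>0$. Call $\ell$ a record if $\epsilon_\ell$ exceeds all earlier thresholds, counting $\ell=1$. On $\calI_{\ell-1}$, the map $\sigma_\ell$ is non-injective if $\ell$ is a record, and is the identity otherwise. Under \eqref{eq:strict}, the minimal depth is thus one plus the number of records among $1,\dots,L-1$. Strictly increasing thresholds give SPDNet its full depth $L$.
\end{remark}

\section{Interaction between depth and the final classifier}\label{sec:classifier}

This last section asks whether a stronger classifier can make up for missing layers. By \eqref{eq:gap}, an extractor $\tilde F$ of depth less than $r$ and output size at most $d^L$ loses information that $F$ retains. For every map $T$ into $\Spd(d^L)$, the triangle inequality gives
\[
\sup_{X\in\calK}\delta\big(F(X),T(\tilde F(X))\big)\geq\eta/2.
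\]
This loss also shows in the classification error. It does so even if $F$ is followed by the standard SPDNet classifier while $\tilde F$ is followed by an arbitrary one.

\begin{corollary}\label{cor:class}
Let $F$ be as in Theorem~\ref{thm:main}, and let $\mathbb P$ be a probability distribution with a continuous positive density on $\Spd(d)$. There exist $\eta'>0$ and a classifier $f$ with finitely many classes, made of LogEig, an affine map and an $\arg\max$, such that
\[
\mathbb P\big[\tilde f(\tilde F(X))\neq f(F(X))\big]\geq\eta'
\]
for every measurable equivariant extractor $\tilde F$ with $\tilde L+\tilde d<r+d^L$ and every measurable classifier $\tilde f$.
\end{corollary}

\begin{proof}
Take $\delta(A,B)=\|\log A-\log B\|_F$. We first work with the enlarged extractors, and with $\calK$, $\nu$ and $\eta$, from the proof of Theorem~\ref{thm:main}. Choose $M_1,\dots,M_N$ such that every point of $F(\calK)$ is within $\eta/4$ of one of them. Let $f(Y)$ be the smallest index of a nearest $M_n$. This index maximizes
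\[
2\,\mathrm{tr}(\log Y\log M_n)-\|\log M_n\|_F^2,
\]
so $f$ has the required form. Write $\phi=f\circ F$ and $\tilde\phi=\tilde f\circ\tilde F$.

Let $Q$ be given by \eqref{eq:average}, and let $\Delta$ be the diameter of $F(\calK)$. Two points of $F(\calK)$ with the same label are within $\eta/2$ of each other, so
\[
\eta\leq D(Q)\leq\frac\eta2+\Delta\,\nu\big[\phi(QXQ^\top)\neq\phi(X)\big].
\]
On this event, $\tilde\phi$ differs from $\phi$ at $X$ or at $QXQ^\top$, because it gives both the same label. The measure $\nu$ is invariant under conjugation by $Q$, so $\nu[\tilde\phi\neq\phi]\geq\eta/(4\Delta)$.

Under $\nu$, the leading block, which is the original input, has a bounded density with compact support in $\Spd(d)$. Hence $\mathbb P$ dominates a positive multiple of its law, and the claim follows.
\end{proof}

The constants $\eta$ and $\eta'$ come from a compactness argument and depend on $F$. When the widths decrease quickly, a direct argument gives an explicit gap that does not depend on the depth.

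\begin{proposition}\label{prop:explicit}
Let $L\geq2$, $\calI_0=(0,1]$, and $d^{\ell-1}>(L+1)d^\ell$ for all $\ell$. Let $\sigma_\ell(x)=x^2$ for $\ell<L$ and $\sigma_L(x)=x^{2^{1-L}}$, so that all spectra stay in $(0,1]$. For every equivariant extractor $\tilde F$ with $\tilde L<L$ and $\tilde d\leq d^L$, there exist $X,X'\in\calX$ such that
\[
\tilde F(X)=\tilde F(X'),\qquad \|F(X)-F(X')\|_F>1/5.
\]
\end{proposition}

\begin{proof}
Let $U_1,\dots,U_{\tilde L}$ be the subspaces discarded by $\tilde F$. The $L$ intervals $(d^i,d^{i-1}]$ are disjoint, so we can fix $i$ such that $(d^i,d^{i-1}]$ contains no $\dim U_j$. Call $U_j$ small if $\dim U_j\leq d^i$, and large if $\dim U_j>d^{i-1}$.

Fix a unit vector $e_*\in V_L$. Choose a unit vector $e\in E_i$ orthogonal to the output space of $\tilde F$, to every small $U_j$, and to $P_{U_j}e_*$ for every large $U_j$. This is possible because these are at most $Ld^i<\dim E_i$ linear conditions.

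Each large $U_j$ meets $V_{i-1}^\perp$ nontrivially. It thus contains a vector $e_j'\perp V_{i-1}$ with $\|e_j'\|=\|P_{U_j}e\|$. Both $e_j'$ and $P_{U_j}e$ are orthogonal to $P_{U_j}e_*$. Hence some isometry of $U_j$ fixes $P_{U_j}e_*$ and sends $P_{U_j}e$ to $e_j'$. Together with the identity on the other summands, these isometries define an element $Q$ of the block group of $\tilde F$ with $Qe_*=e_*$ and $Qe\perp V_{i-1}$. In particular, $i\geq2$.

Define $w$ by $w^{2^{1-i}}=1/2$, and let $v=\sqrt{1-w}\,e+\sqrt w\,e_*$. Set $X=S(a,1,v)$ and $X'=S(a,1,Qv)$, so that $\tilde F(X)=\tilde F(X')$. Both $F(X)$ and $F(X')$ have the form $S(a,b_L,e_*)$. As $a\to0$, \eqref{eq:spike} gives
\[
b_L\to\prod_{\ell=1}^Lc_\ell^{\,2^{1-\ell}}.
\]
For $v$, the only ratio different from one is $c_i=w$, and the limit is $1/2$. For $Qv$, we have $c_\ell=1$ for $\ell\geq i$ and $\prod_{\ell<i}c_\ell=w$, so the limit is at most $w^{2^{2-i}}=1/4$. Any sufficiently small $a>0$ gives the claim.
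\end{proof}

\section{Conclusion}

We determined the minimal depth of every semi-orthogonal congruence network with continuous eigenvalue activations. Beyond the merging of square layers, depth is lost only when a run of M\"obius activations composes to an affine map. The collapse of SPDNet found in \cite{om} is one instance, and it disappears with a leaky activation or with increasing thresholds. Our lower bounds compare semi-orthogonal networks with one another, and they make no claim about training. The exact depth with unconstrained weights, and sharp approximation gaps for slowly decreasing widths, remain to be determined.

\begin{thebibliography}{10}

\bibitem{barachant}
A.~Barachant, S.~Bonnet, M.~Congedo, and C.~Jutten.
Multiclass brain-computer interface classification by Riemannian geometry.
\emph{IEEE Trans. Biomedical Engineering}, 59(4):920--928, 2012.

\bibitem{bellman}
R.~Bellman.
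\emph{Introduction to Matrix Analysis}, second edition. SIAM, 1997.

\bibitem{crabtree}
D.~E. Crabtree and E.~V. Haynsworth.
An identity for the Schur complement of a matrix.
\emph{Proc. Amer. Math. Soc.}, 22:364--366, 1969.

\bibitem{golab}
S.~Go\l\k{a}b and A.~Schinzel.
Sur l'\'equation fonctionnelle $f[x+y\cdot f(x)]=f(x)\cdot f(y)$.
\emph{Publ. Math. Debrecen}, 6:113--125, 1959.

\bibitem{spdnet}
Z.~Huang and L.~Van Gool.
A Riemannian network for SPD matrix learning.
In \emph{Proc. 31st AAAI Conf. on Artificial Intelligence}, pages 2036--2042, 2017.

\bibitem{maia}
I.~C. Maia, S.~Said, P.~L.~C. Rodrigues, and M.~Congedo.
Escaping the capacity ceiling: Routing on the Stiefel manifold for bilinear SPD layers.
arXiv:2605.31043, 2026.

\bibitem{om}
A.~Oswald and E.~Massart.
Expressivity of congruence-based architectures for DNNs on positive-definite matrices.
arXiv:2606.02490, 2026.

\bibitem{renlim}
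J.~Ren and L.-H. Lim.
Manifold-weighted neural networks.
arXiv:2612.07950, 2026.

\bibitem{dreamnet}
R.~Wang, X.-J. Wu, Z.~Chen, T.~Xu, and J.~Kittler.
DreamNet: A deep Riemannian manifold network for SPD matrix learning.
In \emph{Proc. Asian Conf. on Computer Vision}, pages 3241--3257, 2022.

\bibitem{wilson}
D.~Wilson, R.~T. Schirrmeister, L.~A.~W. Gemein, and T.~Ball.
Deep Riemannian networks for end-to-end EEG decoding.
\emph{Imaging Neuroscience}, 3, 2025.

\end{thebibliography}

\end{document}
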